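# Limits of Alignment-Robust Classification for Time-Series: Matching Attack and Defense in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust training methods such as RO-TS ask a time-series classifier to keep its prediction on neighborhoods defined by the global alignment kernel (GAK) or dynamic time warping (DTW). We determine, up to logarithmic factors, how large these neighborhoods can be in a two-class Gaussian model with a rapidly oscillating signal. The series are univariate, of length $T$, with unit white noise and absolute-difference alignment cost. The class means are $\pm\theta$, where $\theta$ has entries of equal magnitude and a typical sign pattern, and $s=\|\theta\|_2$ lies between $\log^2T$ and $\sqrt T$. For radius $\varepsilon\ge0$ and bandwidth $\nu\in[0,1]$, with $\nu=0$ meaning DTW, the threshold for robust classification is
$$\varepsilon+\nu^2T\;=\;\tilde\Theta\big(\min\{s^6/T,\ s^2\}\big).$$
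Above it, every classifier has robust error at least $1/2-o(1)$. Below it, an explicit classifier that knows $\theta$ has robust error at most $1/T$. With the same cost and no warping, the threshold radius has order $s\sqrt T$.

## Introduction

Norm balls describe the similarity of time-series poorly, because a small change in timing can have a large norm. For this reason, Belkhouja, Yan, and Doppa (2022a) introduced RO-TS, which trains a network against the worst input in a GAK neighborhood of each example. Their theory concerns the convergence of the training algorithm and the gap between GAK and DTW. It leaves open how much robustness is attainable, and therefore how much could be gained from a better optimizer, a larger network, or more data.

For norm balls, the standard test case is a mixture of two Gaussians. There the optimal robust error is known exactly, and a linear classifier attains it (Bhagoji, Cullina, and Mittal 2019). That solution needs a fixed convex set of perturbations. An alignment neighborhood is nonconvex, and its shape depends on the noise in the example. We therefore ask: *what is the largest GAK or DTW neighborhood on which any classifier can be accurate?*

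We answer this for signals with random signs, a model of the fast oscillations that motivate RO-TS. The answer differs polynomially from the one for norms. At signal strength $s=T^{1/8}$, for example, a linear classifier withstands $L_1$ perturbations of order $T^{5/8}$. Once the same cost is measured along an alignment, a budget of $\tilde O(T^{-1/4})$ defeats every classifier.

**Contributions.** For the Gaussian model described in the abstract, we give the following.

- An attack that reduces every classifier to nearly chance level when $\varepsilon+\nu^2T\ge\Psi\log^6T$, where $\Psi=\min\{s^6/T,s^2\}$.
- A classifier that is robust when $\varepsilon+\nu^2T\le\Psi/\log^8T$. Hence both exponents in $\Psi$ are optimal.
- A two-sided comparison of GAK and DTW. Up to constant factors, their gap on noisy series has order $\nu^2T$ when $1/T\ll\nu\le1$, in place of the worst-case order $\nu T$.

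## Problem Setup and Formulation

An alignment $\pi=(\pi_1,\pi_2)$ is a path from $(1,1)$ to $(T,T)$ with vertical steps $(1,0)$, horizontal steps $(0,1)$, and diagonal steps $(1,1)$. For $x,y\in\mathbb R^T$, put
$$d_\pi(x,y)=\sum_k|x_{\pi_1(k)}-y_{\pi_2(k)}|,\qquad D_0=\min_\pi d_\pi,\qquad D_\nu=-\nu\log\sum_\pi e^{-d_\pi/\nu}.$$
These are the DTW and GAK distances of RO-TS for one channel.

**Data model.** Fix $\mu\in(0,1]$ and $\xi\in\{\pm1\}^T$. Let $\theta=\mu\xi$ and $P_\xi=\mathcal N(\mu\xi,I_T)$. The label $Y$ is uniform on $\{\pm1\}$, and $X\sim P_{Y\xi}$. The robust error of a Borel classifier $h:\mathbb R^T\to\{\pm1\}$ is
$$\mathcal R_\xi(h)=\Pr\big[\exists y\in\mathbb R^T:\ D_\nu(X,y)\le\varepsilon,\ h(y)\ne Y\big].$$
This is the population version, with 0–1 loss, of the constrained problem (1) of Belkhouja, Yan, and Doppa (2022a).

**Baseline without warping.** If only the diagonal alignment is allowed, the neighborhood is an $L_1$ ball. The classifier $\operatorname{sign}\langle\xi,y\rangle$ then has robust error at most $e^{-s^2/8}$ at radius $s\sqrt T/2$. At radius $s\sqrt T$, the adversary can subtract the mean.

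| Symbol | Meaning |
|---|---|
| $s=\mu\sqrt T$ | Signal strength |
| $\Psi=\min\{s^6/T,s^2\}$ | Critical scale |
| $L$ | $\log T$ |
| $q$ | $\frac12\mathcal N(\mu,1)+\frac12\mathcal N(-\mu,1)$ |
| $Q_n$, $Q$ | $q^{\otimes n}$ and $q^{\otimes T}$ |
| $C$, $c$ | Positive absolute constants that may change between uses |

## Attack and Defense Framework

Both constructions depend on *near-duplicates*: consecutive samples that the noise happens to make almost equal. Near-duplicates also control the gap between GAK and DTW.

### Comparing GAK and DTW

For $\nu>0$, define
$$\alpha(x)=\sum_{i=2}^Te^{-|x_i-x_{i-1}|/(4\nu)},\qquad N(x)=\#\{i:\ \nu/2\le|x_i-x_{i-1}|\le\nu\}.$$

**Proposition 1.** *For all $x,y\in\mathbb R^T$ and $\nu>0$,*
$$\tfrac14D_0(x,y)-12\nu\,\alpha(x)\ \le\ D_\nu(x,y)\ \le\ 2D_0(x,y)-\tfrac15\nu N(x).$$

In our model, $\alpha$ and $N$ both have mean of order $\nu T$ for $\nu\le1$. The correction terms do not depend on $y$, so the adversary cannot influence them.

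### The Reshuffling Attack

**Intuition.** About $pn$ of $n$ noisy samples lie within $p$ of their predecessor. This count fluctuates by $\delta=\sqrt{pn}$. Inserting or deleting $\delta$ such samples is therefore hard to notice, and it costs $\delta p=\delta^3/n$. If positions become uncertain by $\delta$, the usable signal energy falls from $s^2$ to $s^2/\delta$. Taking $\delta=s^2$ and $n=T$ gives cost $s^6/T$. When $s^4>T$ there are too few near-duplicates, and we work on segments of length about $\mu^{-4}$ instead. The total cost is then $s^2$.

**Key challenge.** The displacement must be unpredictable at every time scale, and the modified noise must not reveal it. Algorithm 1 achieves both while preserving $Q_n$ exactly.

**Algorithm 1 (Reshuffling).** *Input:* $n\le T$ and $\delta$ with $1\le\delta^2\le n/(32L)$.

1. **Levels.** Let $J$ be the largest integer with $J8^J\le n$. For $1\le j\le J$, set $p_j=2^{j-J}/\lfloor8^J/\delta^2\rfloor$. Divide $\mathbb R$ into $1/p_j$ intervals of equal $q$-mass, called the level-$j$ bins. An integer $m\ge1$ has level $j$ if $m\equiv j\pmod J$.
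2. **Tokens.** A level-$j$ token has a bit with law $\mathrm{Bernoulli}(p_j)$ and an independent seed $(u,u',v,v')$. Draw $u\sim q$. Independently given $u$, draw $u'$ from $q$ conditioned on the bin of $u$, and $v$ from $q$ conditioned on its complement. With probability $1-p_j$ set $v'=v$, and otherwise draw $v'$ afresh from $q$ conditioned on the bin of $u$. The token reads $(u,v)$ if its bit is 0, and $(u,u',v')$ if its bit is 1.
3. **Assembly.** For each $m\ge1$, draw independent left and right tokens of the level of $m$, with bits $B_m$ and $\bar B_m$. Write left tokens rightwards from position 1 and right tokens leftwards from position $n$. Do this one pair at a time, while at least six positions are empty. Fill the remaining positions with independent $q$-samples. Call the series $z$, and let $M$ be the number of pairs written.
4. **Cells.** A level-$j$ cell consists of the $8^j$ integers of level $j$ in an interval $((k-1)J8^j,\ kJ8^j]$. It is *complete* if $kJ8^j\le M$. Pair $m$ is *active* if $B_m+\bar B_m=1$.
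5. **Resampling.** Treat each complete cell independently. Suppose it has $K$ active pairs, of which $U$ have $B_m=1$. Draw $U'\sim\mathrm{Bin}(K,1/2)$. Change this count to $U'$ by exchanging the two bits in $|U-U'|$ uniformly chosen active pairs of the appropriate orientation.
6. Assemble $x$ from the new bits, with the same seeds and filler. Return $(x,z)$.

The attack reweights this joint law so that $x$ follows the class distribution, and then moves $x$ to $z$.

### The Retimed Matched Filter

The defense measures time with a clock that almost stops at near-duplicates. For small absolute constants $a$ and $c_0$, fixed in the Appendix, set
$$\ell=\Big\lfloor\min\Big\{\frac T2,\frac{L^4}{\mu^4}\Big\}\Big\rfloor,\qquad R=\frac{a\mu^2\ell}{L^2},\qquad g=\frac{aR^2}{\ell L},\qquad\Gamma=c_0\mu\ell.$$
Let
$$\kappa(u,v)=\bar\kappa^{-1}\min\big\{1,\ \big||u|-|v|\big|/g\big\},$$
where $\bar\kappa$ makes $\mathbb E\kappa(u,v)=1$ for independent $u,v\sim q$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$.

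**Algorithm 2 (Classifier $h_\xi$).** *Input:* $y\in\mathbb R^T$.

1. **Clock.** For $t\ge2$, put $\kappa_t=\kappa(y_{t-1},y_t)$ and $G_t=\kappa_t\tanh y_t$. Put $F_t=\kappa_2+\dots+\kappa_t$, with $F_1=0$.
2. **Templates.** For $1\le b\le\lfloor(T-1)/\ell\rfloor$, put $t_b=1+(b-1)\ell$ and
$$\psi_b(r)=\sum_{i=1}^\ell\xi_{t_b+i}\,\varphi\Big(\frac{r-i}R\Big).$$
3. **Responses.** For $d\in\mathbb R$, put $A_b(y,d)=\sum_{t\ge2}\psi_b(F_t-d)G_t$.
4. **Hits.** Call $d$ a $\pm$hit if $\pm A_b(y,d)\ge2\Gamma$ for some $b$. Its window is $W(d)=[d-\ell,d+2\ell]$.
5. **Vote.** Let $V_\pm$ be the largest number of $\pm$hits with pairwise disjoint windows. Return $+1$ if $V_+>V_-$, and $-1$ otherwise.

## Theoretical Analysis

**Summary of results.** Theorem 1 limits the robustness of all classifiers. Theorem 2 shows that Algorithm 2 reaches this limit up to logarithmic factors. Complete proofs are in the Appendix.

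### Main Results

**Assumption 1.** $L^2\le s\le\sqrt T$, $\varepsilon\ge0$, and $0\le\nu\le1$.

**Theorem 1.** *For every $\eta\in(0,1/2)$ there is $T_\eta$ with the following property. Suppose $T\ge T_\eta$, Assumption 1 holds, and*
$$\varepsilon+\nu^2T\ge L^6\Psi.$$
*Then, for at least a $1-\eta$ fraction of sign patterns $\xi$, every classifier $h$ has $\mathcal R_\xi(h)\ge\frac12-\eta$.*

**Remark 1.** The classifier may depend on $\xi$ and $\mu$. The bound therefore applies to every architecture, training algorithm, and training set size. If $s\le T^{1/6}/L^2$, a DTW budget tending to zero is enough, although the optimal clean error is at most $e^{-s^2/2}$.

**Theorem 2.** *Suppose $T$ exceeds an absolute constant, Assumption 1 holds, and*
$$\varepsilon+\nu^2T\le\Psi/L^8.$$
*Then $\mathcal R_\xi(h_\xi)\le1/T$ for at least a $1-1/T$ fraction of sign patterns $\xi$.*

**Remark 2.** The critical DTW radius is $\tilde\Theta(s^6/T)$ for $s\le T^{1/4}$, and $\tilde\Theta(s^2)$ for larger $s$. At $\varepsilon=0$ and $\mu\le L^{-3}$, the theorems also locate a critical bandwidth, $\tilde\Theta(\min\{s^3/T,\mu\})$. This bandwidth statement concerns the uncentered distance used by RO-TS, for which $D_\nu(x,x)<0$. We do not claim it for recentered distances.

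**Remark 3.** Some sign patterns must be excluded from Theorem 1. Take $\xi=(1,\dots,1)$ and $g=1/4$, and consider $\sum_tG_t$. On class $+1$ this statistic has mean at least $c\mu T$ (see the proof of Lemma 3) and variance at most $CT$. It is odd, and it changes by at most $24D_0(x,y)$ by Fact 1 below. Its sign therefore has robust error $O(s^{-2})$ at DTW radius $cs\sqrt T$.

## Related Work

**Robustness for time-series.** GAK is due to Cuturi et al. (2007), and $D_\nu$ is also known as soft-DTW (Cuturi and Blondel 2017). Belkhouja, Yan, and Doppa (2022a) use it for training and prove $0\le D_0-D_\nu\le\nu\log|\mathcal A|$, where $\mathcal A$ is the set of alignments. The same authors (2022b) construct DTW attacks from random alignments. Liu et al. (2025) certify anomaly detectors against DTW perturbations by randomized smoothing. These works attack or defend particular models.

**Optimal robust error.** Schmidt et al. (2018) introduced the Gaussian model to the study of robustness. Bhagoji, Cullina, and Mittal (2019) solved it for symmetric convex perturbation sets, and theirs is the closest earlier result. Since a DTW ball contains an $L_1$ ball, it implies the limit $O(s\sqrt T)$, which we replace by $\tilde\Theta(\Psi)$. Dan, Wei, and Ravikumar (2020) obtained sharp statistical rates, and Delgosha, Hassani, and Pedarsani (2021) treated $L_0$ attacks. None of these adversaries is charged according to an alignment.

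**Techniques.** Lower bounds on robust error by coupling the classes appear in Bhagoji, Cullina, and Mittal (2019) and Pydi and Jog (2020). Hiding a Gaussian signal on a random path, with a second moment controlled by path intersections, follows Arias-Castro et al. (2008). Our intersection estimate adapts the unpredictable-path method of Benjamini, Pemantle, and Peres (1998) and Häggström and Mossel (1998). The additional task here is to realize such a path by cheap alignments that preserve the noise law. Our clock is a Lipschitz version of removing repeated samples, an operation studied by Jain (2019).

## Conclusions

For typical random-sign signals in Gaussian noise, robustness to GAK and DTW perturbations ends at $\varepsilon+\nu^2T=\tilde\Theta(\min\{s^6/T,s^2\})$ in the range of Assumption 1. No improvement to RO-TS can pass this limit in this model, and a retimed matched filter attains it. The exact logarithmic factors, multiple channels, and signals of intermediate smoothness remain open.

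## Appendix: Proofs

Throughout, $T$ is large and $\mathbb E_\xi$ averages over uniform signs. Assumption 1 gives $\Psi\ge L^{12}/T$. When the terms of a sum depend on consecutive pairs of independent samples, we apply concentration inequalities separately to the odd and even terms.

For step $k\ge2$ of an alignment $\pi$, define
$$e_k=|x_{\pi_1(k-1)}-y_{\pi_2(k-1)}|+|x_{\pi_1(k)}-y_{\pi_2(k)}|,\qquad\text{so that}\quad\sum_ke_k\le2d_\pi(x,y).$$

**Fact 1.** *Let $\Phi$ be $\lambda$-Lipschitz in each argument, with $\Phi(u,u)=0$ for all $u$. Then*
$$\sum_t\Phi(x_{t-1},x_t)=\sum_k\Phi(x_{\pi_1(k-1)},x_{\pi_1(k)}),$$
*and likewise for $y$. The $k$-th terms for $x$ and $y$ differ by at most $\lambda e_k$.*

This holds because steps that do not advance a series contribute zero to its sum.

**Fact 2** (consequence of the Hanson–Wright inequality; Rudelson and Vershynin 2013). *For independent uniform signs $\xi_i$, real coefficients $a_{ij}$, and $t\ge1$,*
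$$\Pr\Big[\Big|\sum_{i\ne j}a_{ij}\xi_i\xi_j\Big|>Ct\Big(\sum_{i\ne j}a_{ij}^2\Big)^{1/2}\Big]\le2e^{-t}.$$

### Proof of Theorem 1

The density of $P_\xi$ with respect to $Q$ is $\prod_i(1+\xi_i\tanh(\mu x_i))$. We truncate it by setting
$$\tau=1+3\sqrt L,\qquad\rho=\mu^2\tau^2,\qquad f(u)=\tanh(\mu u)\mathbf 1\{|u|\le\tau\},\qquad\Lambda_\xi(x)=\prod_i(1+\xi_if(x_i)).$$
Since $f$ is odd, $\tilde P_\xi=\Lambda_\xi Q$ is a probability measure. Also $f^2\le\rho$ and $\mathbb E_\xi\Lambda_\xi=1$. For $u\sim q$, both $\Pr[|u|>\tau]$ and $\mathbb E(|u|-\tau)_+$ are at most $T^{-4}$. Hence $\mathrm{TV}(P_\xi,\tilde P_\xi)\le T^{-3}$.

We use two lemmas, proved below.

**Lemma 1.** *Both outputs of Algorithm 1 have law $Q_n$. Moreover:*

*(i) There is a random alignment $\pi$, using each index of $z$ at most twice, with $\mathbb E\,d_\pi(x,z)\le C\tau L^2\delta^3/n$.*

*(ii) If $\delta\ge C_0\rho n$ for a suitable absolute constant $C_0$, then*
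$$\mathbb E_\xi\,\mathbb E\big[(\mathbb E[\Lambda_\xi(x)\mid z])^2\big]\le1+C\rho n/\delta.$$

**Lemma 2.** *Fix $\gamma>0$ and let $T$ be large in terms of $\gamma$. For each $\xi$ there is a joint law of $(x,y)$ with $x\sim\tilde P_\xi$, such that*
$$\mathbb E_\xi\mathbb E\,D_0(x,y)\le C_\gamma L^{11/2}\Psi,\qquad\mathbb E_\xi\mathrm{TV}(\mathrm{law}(y),Q)\le\gamma.$$

Apply Lemma 2 with $\gamma=\eta^2/3$. We claim that $\mathbb E_\xi\Pr[D_\nu(x,y)>\varepsilon]=o(1)$.

If $\varepsilon\ge L^6\Psi/2$, the claim follows from $D_\nu\le D_0$ and Markov's inequality.

Otherwise $\nu^2T\ge L^6\Psi/2$, so $\nu T\ge L^9/2$. Averaged over $\xi$, the series $x$ has law $Q$. Its increments have density at least $c$ on $[-1,1]$, so $\mathbb EN\ge c\nu T$. Nonadjacent increments are independent, so $\operatorname{Var}N\le3\mathbb EN$. By Chebyshev's and Markov's inequalities, with probability $1-o(1)$,
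$$\nu N(x)/5\ge c\nu^2T\ge2D_0(x,y).$$
Proposition 1 then gives $D_\nu(x,y)\le0\le\varepsilon$. This proves the claim.

Now put
$$r(\xi)=\Pr[D_\nu(x,y)>\varepsilon]+\mathrm{TV}(\mathrm{law}(y),Q)+T^{-3}.$$
For large $T$ we have $\mathbb E_\xi r(\xi)\le\eta^2$. Any classifier $h$ has robust error at least $Q(h=-1)-r(\xi)$ on class $+1$, and at least $Q(h=1)-r(-\xi)$ on class $-1$. Therefore
$$\mathcal R_\xi(h)\ge\tfrac12-\tfrac12\big(r(\xi)+r(-\xi)\big).$$
Markov's inequality over $\xi$ completes the proof. ∎

### Proof of Theorem 2

Assumption 1 gives $\mu^2\ell\ge cL^4$, and $\mu^4\ell\le L^4$ by definition. Thus, for fixed $a\le1$ and large $T$,
$$caL^2\le R\le\sqrt\ell,\qquad g\le\tfrac14,\qquad L\sqrt{\ell R}=\sqrt a\,\mu\ell,\qquad\frac T\ell\,gR=\frac{a^4T\mu^6\ell}{L^7}\ge\frac{ca^4\Psi}{L^7}.\tag{1}$$
In particular, $\psi_b$ is supported in $[-\ell,2\ell]$.

For $u\sim q$, the density of $|u|$ is at most 1. Hence $\bar\kappa\ge1-2g\ge1/2$, and $0\le\kappa\le2$. Fact 1 applies to $\kappa$ with $\lambda=2/g$, and to $\kappa(u,v)\tanh v$ with $\lambda=3/g$.

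For a clean series $x$ and an interval $I\subseteq\{2,\dots,T\}$, define
$$H_b(I,d)=\sum_{t\in I}\psi_b(F_t(x)-d)G_t(x),\qquad d_b=F_{t_b}(x).$$

**Lemma 3.** *There are absolute constants $a,c_0>0$ such that the following holds. With probability at least $1-T^{-3}$ over uniform $\xi$ and $x\sim P_\xi$, for all $b$, $I$, and $d$:*

*(a) $H_b(I,d)\ge-\Gamma$;*

*(b) $A_b(x,d_b)\ge3\Gamma$;*

*(c) $|\partial_dH_b(I,d)|\le C\Gamma/R$ and $\|\psi_b\|_\infty\le C\Gamma/R$;*

*(d) consecutive values $d_b$ differ by at least $\ell/2$.*

Negating $y$ exchanges $V_+$ and $V_-$. It therefore suffices to prove $V_+>V_-$ on class $+1$. Assume the event of Lemma 3. Fix any $y$ and an optimal DTW alignment of $x$ and $y$.

**Stability of responses.** Use Fact 1 to index the clocks and features by alignment steps, writing them as $F^x_k,G^x_k,F^y_k,G^y_k$. Put $\Delta_k=F^y_k-F^x_k$. Then
$$|\Delta_k-\Delta_{k-1}|\le2e_k/g,\qquad|G^y_k-G^x_k|\le3e_k/g.$$
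Let $P=[k_0,k_1]$ be an interval of steps, and put $e(P)=\sum_{k\in P}e_k$. Let $I_k$ be the interval of indices of $x$ first reached during steps $k,\dots,k_1$. Summation by parts gives
$$\sum_{k\in P}\psi_b(F_k^y-d)G^x_k=H_b(I_{k_0},d-\Delta_{k_0})+\sum_{k=k_0+1}^{k_1}\big[H_b(I_k,d-\Delta_k)-H_b(I_k,d-\Delta_{k-1})\big].$$
Both bounds in (c) now yield
$$\Big|\sum_{k\in P}\psi_b(F_k^y-d)G^y_k-H_b(I_{k_0},d-\Delta_{k_0})\Big|\le\frac{C\Gamma\,e(P)}{gR}.\tag{2}$$
Call $P$ *cheap* if $e(P)\le c_1gR$, where the constant $c_1\le1/2$ makes the right side of (2) less than $\Gamma$. In any family of disjoint intervals, at most
$$E=\frac{2D_0(x,y)}{c_1gR}$$
are not cheap.

**Negative hits.** Only steps with $F^y_k\in W(d)$ contribute to $A_b(y,d)$, and these steps form an interval. If that interval is cheap, then (a) and (2) give $A_b(y,d)>-2\Gamma$ for every $b$. Disjoint windows give disjoint intervals of steps. Hence $V_-\le E$.

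**Positive hits.** For $b\equiv1\pmod{12}$, let $P_b=[k_0,k_1]$ be the set of steps with $F^x_k\in[d_b-2\ell,d_b+3\ell]$. These intervals are nonempty, and they are disjoint by (d). There are at least $T/(48\ell)$ of them.

Suppose $P_b$ is cheap, and put $d=d_b+\Delta_{k_0}$. Clock increments are at most 2, and $|\Delta_{k_1}-\Delta_{k_0}|\le R$. Consequently:

- unless $k_0$ is the first step, $F^y_{k_0}<d-2\ell+2<d-\ell$;
- unless $k_1$ is the last step, $F^y_{k_1}>d+3\ell-2-R>d+2\ell$.

Since $F^y$ is nondecreasing, $P_b$ contains every step contributing to $A_b(y,d)$. The same inequalities show that the windows $W(d)$ obtained from different cheap $P_b$ are disjoint. Finally, $H_b(I_{k_0},d_b)=A_b(x,d_b)$, so (b) and (2) give $A_b(y,d)\ge2\Gamma$. Hence $V_+\ge T/(48\ell)-E$.

By (1), it follows that $V_+>V_-$ for every $y$ with $D_0(x,y)\le c\Psi/L^7$. This covers $\nu=0$.

**Passing to GAK.** Let $\nu>0$. Under $Q$ we have $\mathbb E\alpha\le4\nu T$. Bernstein's inequality gives $\alpha\le C(\nu T+L)$ with probability at least $1-T^{-3}$. Also $\nu L\le\nu^2T+L^2/T$. By Proposition 1, $D_\nu(x,y)\le\varepsilon$ then implies
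$$D_0(x,y)\le4\varepsilon+48\nu\alpha\le C(\varepsilon+\nu^2T+L^2/T)\le C\Psi/L^8.$$
For large $T$, this is below $c\Psi/L^7$. Thus $\mathbb E_\xi\mathcal R_\xi(h_\xi)\le2T^{-3}$, and Markov's inequality completes the proof. ∎

### Proof of Lemma 1

The definition of $J$ gives $J\le L$ and $n<16J8^J$. Therefore $8^J\ge2\delta^2$. With $\delta_j=4^{j-J}\delta$, we obtain
$$T^{-2}\le p_j\le\tfrac12,\qquad\delta_j^2\le p_j8^j\le2\delta_j^2.$$

**Marginals.** A token has the law of the following procedure: read two independent $q$-samples, and read a third if the first two share a bin. Assembly thus chooses each next position from the past and gives it a fresh $q$-sample. Hence $z\sim Q_n$.

Condition on all the sums $B_m+\bar B_m$. They determine $M$ and the active pairs, whose orientations are independent fair bits. After resampling, the orientations in a cell are exchangeable and have a binomial count. They are therefore again independent fair bits. So the new bit array has the same law as the old one, and it is independent of the seeds and filler. Hence $x\sim Q_n$.

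**Cost.** Align the two series token by token. When a bit changes, match $u$ and $u'$ with $u$, and $v'$ with $v$. Every index is used at most twice, and this token costs $|u-u'|+|v-v'|$.

The intersections of the bins with $[-\tau,\tau]$ have total length $2\tau$, and each bin has mass $p_j$. Thus $\mathbb E|u-u'|\le2\tau p_j+2T^{-4}$. Also $\mathbb E|v-v'|\le Cp_j$, because $v$ and the fresh replacement both have marginal $q$. A changed level-$j$ token therefore has expected cost at most $C\tau p_j$.

The expected number of changed pairs in a cell is at most $\mathbb E\sqrt{K/2}\le\sqrt2\,\delta_j$. At most $n/(J8^j)$ level-$j$ cells can be complete. Since $\delta_jp_j/8^j=\delta p_J/8^J$,
$$\mathbb E\,d_\pi(x,z)\le C\tau\sum_{j=1}^J\frac{n\delta_jp_j}{J8^j}\le\frac{C\tau n\delta^3}{8^{2J}}\le\frac{C\tau L^2\delta^3}n.$$

**Reduction to intersections.** Run the resampling twice, independently, from the same old bits, seeds, and filler. Call the results $x$ and $x'$. By conditional Jensen's inequality, the left side of (ii) is at most
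$$\mathbb E_\xi\mathbb E[\Lambda_\xi(x)\Lambda_\xi(x')]=\mathbb E\prod_i\big(1+f(x_i)f(x_i')\big)\le\mathbb E\exp\sum_if(x_i)f(x_i').\tag{3}$$

Regard each filler sample as a token of length one. Condition on all three bit arrays, and on every seed and filler sample up to its overall sign. Both $q$ and the bin partitions are symmetric, so the remaining token signs are independent and uniform.

Call a position *shared* if it belongs to the same token in $x$ and $x'$. A shared position contributes at most $\rho$ to the exponent in (3). Every other position contributes the product of two distinct token signs and a fixed coefficient of magnitude at most $\rho$.

Order the tokens, and assign each unshared position to the later of its two tokens. Each token receives at most six positions. Integrate out the signs from last to first, using $\cosh t\le e^{t^2/2}$. The unshared positions then contribute a factor of at most $e^{3\rho^2n}$.

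Let $S_m=\sum_{k\le m}(B_k(x)-B_k(x'))$. Pair sums are preserved, so each token of pair $m$ has its inner endpoint displaced by $S_m$ between the two series. It can contain a shared position only if $|S_m|\le2$. With
$$O=\#\{1\le m\le M:\ |S_m|\le2\},$$
there are at most $5+6O$ shared positions. So (3) is at most
$$e^{3\rho^2n+5\rho}\,\mathbb Ee^{6\rho O}.\tag{4}$$

**Counting intersections.** Fix $0=m_0<m_1<\dots<m_r\le n/4$. Consider the event that $m_r\le M$ and $|S_{m_t}|\le2$ for all $t$.

For each gap $d_t=m_t-m_{t-1}\ge16J$, choose $j$ with $2J8^j\le d_t<2J8^{j+1}$. Then $1\le j\le J$, because $d_t\le n/4<4J8^J$. The interval $(m_{t-1},m_t]$ contains the whole defining interval of a level-$j$ cell. Select one such cell, and let $K_t$ be its number of active pairs. The selected cells are disjoint, and they are complete when $m_r\le M$.

Condition on the old bits, on the resampling for $x'$, and on the resampling for $x$ outside the selected cells. For each selected gap, $S_{m_t}-S_{m_{t-1}}$ is then a constant plus a $\mathrm{Bin}(K_t,1/2)$ variable, and these variables are independent. The event requires this difference to lie in $[-4,4]$, which has probability at most $9/\sqrt{K_t+1}$.

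The $K_t$ are independent, with laws $\mathrm{Bin}(8^j,2p_j(1-p_j))$. A binomial variable satisfies $\mathbb E(K+1)^{-1}\le1/\mathbb EK$, so $\mathbb E(K_t+1)^{-1/2}\le1/\delta_j$. The event therefore has probability at most $\prod_tw(d_t)$, where
$$w(d)=1\quad(d<16J),\qquad w(d)=9/\delta_j\quad(2J8^j\le d<2J8^{j+1}).$$
Furthermore,
$$\sum_{d\le n/4}w(d)\le16J+\sum_{j=1}^J\frac{144J8^j}{\delta_j}\le\frac{289n}\delta.$$

Expand $e^{6\rho O}$ as a product over $m$, and use $M\le n/4$. For $C_0$ large,
$$\mathbb Ee^{6\rho O}\le\sum_{r\ge0}\Big((e^{6\rho}-1)\frac{289n}\delta\Big)^r\le1+\frac{C\rho n}\delta.$$
Both $\rho$ and $\rho^2n$ are at most $\rho n/\delta$, since $\delta^2\le n$ and $\rho n/\delta\le1$. Substituting into (4) proves (ii). ∎

### Proof of Lemma 2

Choose a constant $A\ge\max\{C_0,1\}$, large in terms of $\gamma$, and put $n_*=1/(32LA^2\rho^2)$. On a segment of length $n\in[1/\rho,n_*]$, Lemma 1 applies with $\delta=A\rho n$.

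Reweight the probability space of Algorithm 1 by $\Lambda_\xi(x)$, using the signs belonging to this segment. Then $x$ has law $\tilde P_\xi$ on the segment, and $z$ has density $\mathbb E[\Lambda_\xi(x)\mid z]$ with respect to $Q_n$. Averaging over $\xi$ removes the weight. Under the reweighted laws, Lemma 1 therefore gives
$$\mathbb E_\xi\mathbb E\,d_\pi(x,z)\le CA^3\tau L^2\rho^3n^2,\qquad\mathbb E_\xi\chi^2(\mathrm{law}(z)\,\|\,Q_n)\le C/A.\tag{5}$$

**Case 1: $T\le n_*$.** Take $n=T$ and $y=z$, noting that $\rho T=s^2\tau^2\ge1$. Here $s^4\le T$, so $\Psi=s^6/T$. The cost in (5) is
$$CA^3\tau^7L^2s^6/T\le C_AL^{11/2}\Psi.$$
The mean total variation distance is at most $\sqrt{C/A}\le\gamma$.

In the remaining cases $T>n_*$. Then $s^4/T>1/(32A^2L\tau^4)$, so $s^2\le C_AL^3\Psi$. It suffices to achieve cost $C_AL^{5/2}s^2$.

**Case 2: $T>n_*$ and $\rho\le1/(128LA^2)$.** Now $n_*/4\ge1/\rho$. Divide the series into segments with lengths in $[n_*/4,n_*]$, and treat them independently.

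By the Efron–Stein inequality, a function that is 1-Lipschitz for $\|\cdot\|_1$ has variance at most $n\operatorname{Var}(q)\le2n$ under $Q_n$. Kantorovich–Rubinstein duality and Cauchy–Schwarz then give a coupling of $z$ with $y\sim Q_n$ such that
$$\mathbb E\|z-y\|_1\le\sqrt{2n\,\chi^2(\mathrm{law}(z)\,\|\,Q_n)}.$$
Each index of $z$ is used at most twice, so $d_\pi(x,y)\le d_\pi(x,z)+2\|z-y\|_1$. By (5), the mean cost per sample is at most
$$C_A\big(\tau L^2\rho^3n+n^{-1/2}\big)\le C_A\tau L\rho.$$
Concatenating the segments gives $y\sim Q$, at total mean cost at most $C_A\tau^3Ls^2\le C_AL^{5/2}s^2$.

**Case 3: $T>n_*$ and $\rho>1/(128LA^2)$.** Here $\mu\ge c_A/L$. Put $y=x-\mu\xi+\mu\xi'$, with fresh uniform signs $\xi'$. This map sends $P_\xi$ to $Q$, so $\mathrm{TV}(\mathrm{law}(y),Q)\le T^{-3}$. The diagonal alignment costs at most $2\mu T\le C_ALs^2$. ∎

### Proof of Lemma 3

Write $x_t=\xi_t\hat x_t$. The $\hat x_t$ are independent $\mathcal N(\mu,1)$ variables, independent of $\xi$. The clock depends only on their magnitudes. Block $b$ means the indices $t_b<t\le t_b+\ell$.

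**Clock.** Each $\kappa_t$ has mean 1 and variance at most $8g$. By Bernstein's inequality, with probability at least $1-T^{-5}$, for all $b$ and all $t$ in block $b$,
$$|F_t-d_b-(t-t_b)|\le C(\sqrt{g\ell L}+L)=C(\sqrt a\,R+L)\le R.\tag{6}$$
The last inequality holds for small $a$ and large $T$. This proves (d).

**Signal.** Put
$$m_t=\mathbb E\big[\tanh\hat x_t\ \big|\ |\hat x_t|\big]=\tanh|\hat x_t|\,\tanh(\mu|\hat x_t|)\in[0,\mu|\hat x_t|].$$
The event $\{|\hat x_t|\ge1,\ |\hat x_{t-1}|\le1/2\}$ has probability at least $c$, and on it $\kappa_tm_t\ge c\mu$. These events are independent for alternate $t$. Hoeffding's inequality and Gaussian concentration give an absolute $c_0$, independent of $a$, such that
$$4c_0\mu\ell\le\sum_{t\in\text{block }b}\kappa_tm_t\le6\mu\ell\tag{7}$$
for all $b$, except with probability $CTe^{-c\ell}\le T^{-5}$.

**Fluctuations.** Expand
$$H_b(I,d)=\sum_{t\in I}\sum_{i=1}^\ell\varphi\Big(\frac{F_t-d-i}R\Big)\kappa_t\tanh(\hat x_t)\,\xi_t\xi_{t_b+i}.$$
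For each $i$, the values $\kappa_t$ with $|F_t-d-i|\le2R$ sum to at most $4R+2$. The squared coefficients therefore sum to at most $C\ell R$.

Conditionally on $\hat x$, Fact 2 bounds the sum of the terms with $t\ne t_b+i$ by $CL\sqrt{\ell R}$. Conditionally on the magnitudes, the terms with $t=t_b+i$ are independent and bounded. Their sum is within $C\sqrt{\ell L}$ of its conditional mean. Each bound fails with probability at most $T^{-20}$. By (1),
$$\Big|H_b(I,d)-\sum_{t\in I\cap\text{block }b}\varphi\Big(\frac{F_t-d-(t-t_b)}R\Big)\kappa_tm_t\Big|\le C\sqrt a\,\mu\ell.\tag{8}$$
The same argument applies to $-R\,\partial_dH_b$, with $\varphi'$ in place of $\varphi$.

All these expressions vanish for $|d|>3T$ and are $CT^2$-Lipschitz in $d$. Take a union bound over $b$, $I$, and a grid in $d$ of spacing $T^{-3}$. Both versions of (8) then hold for all $b,I,d$ with probability at least $1-T^{-5}$.

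Choose $a$ so that the right side of (8) is at most $\Gamma$. The sum in (8) is nonnegative, which proves (a). For $d=d_b$ and $I=\{2,\dots,T\}$, all its factors $\varphi$ equal 1 by (6), so (7) proves (b). The version with $\varphi'$ and the upper bound in (7) prove the first part of (c).

Finally, $\psi_b(r)$ has at most $4R+1$ nonzero terms. Hoeffding's inequality and the same grid give $\|\psi_b\|_\infty\le C\sqrt{RL}$ for all $b$, with probability at least $1-T^{-5}$. By (1), $R\sqrt{RL}\le\sqrt{\ell RL}\le\mu\ell$. This proves the rest of (c). ∎

### Proof of Proposition 1

Write $D=D_0(x,y)$, $\alpha=\alpha(x)$, and $\beta=\alpha(y)$.

**Lower bound.** For an alignment $\pi$, let $\mathcal V$ be the set of indices of $x$ reached by vertical steps. Let $\mathcal H$ be the set of indices of $y$ reached by horizontal steps. The two sets have a common size $r$. At each such step $k$, the advancing series changes by at most $e_k$. Hence
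$$2d_\pi\ge\sum_{i\in\mathcal V}|x_i-x_{i-1}|+\sum_{j\in\mathcal H}|y_j-y_{j-1}|.$$
The two sets, together with the order of the types of the $2r$ nondiagonal steps, determine $\pi$. Therefore
$$\sum_\pi e^{-d_\pi/(2\nu)}\le\sum_{r\ge0}4^r\frac{\alpha^r\beta^r}{(r!)^2}\le e^{4\sqrt{\alpha\beta}}.$$
Fact 1, applied to $1-e^{-|u-v|/(4\nu)}$ along an optimal alignment, gives $\beta\le\alpha+D/(2\nu)$. Since $d_\pi\ge D$,
$$\log\sum_\pi e^{-d_\pi/\nu}\le-\frac D{2\nu}+4\alpha+4\sqrt{\frac{\alpha D}{2\nu}}\le-\frac D{4\nu}+12\alpha.$$
Multiplying by $-\nu$ gives the lower bound.

**Upper bound.** Fix an optimal alignment. At most $4D/\nu$ of its steps have $e_k\ge\nu/2$. Thus at least $N(x)-4D/\nu$ of the indices $i$ counted by $N(x)$ are reached by a step with $e_k<\nu/2$.

Such a step cannot be vertical, so it has the form $(i-1,j-1)\to(i,j)$. Inserting the cell $(i,j-1)$ adds at most $3\nu/2$ to the cost. Different subsets of these insertions give different alignments. Since $\log(1+e^{-3/2})\ge1/5$,
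$$D_\nu(x,y)\le D-\frac\nu5\Big(N(x)-\frac{4D}\nu\Big)\le2D-\frac{\nu N(x)}5.\qquad∎$$
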